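# Recursive and incomplete repeated medians of any order

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Adaptive designs, incomplete designs, minimax variance, on-line estimator, repeated median, square-root boundary.

*AMS subject classifications.* Primary 62L12; secondary 62C20, 62G20, 65C05.

## Abstract

Let $\theta$ be the repeated median of a kernel with $m\ge2$ arguments. We study estimators that see an i.i.d. sample of size $n$ only through $\gamma n$ adaptively chosen kernel values. We assume that the nested conditional probabilities defining $\theta$ have densities at most $\rho$ near $1/2$, and that the outermost distribution function has a positive derivative at $\theta$ in a uniform sense. For $1\le\gamma=o((\log n)^{2m-2})$, the minimax asymptotic variance over such kernels and distributions is, on the probability scale,
$$\left(\frac{(c\rho/2)^{m-1}}{2\,(m-1)!}\right)^2\frac{(\log n)^{2m-2}}{\gamma n},\qquad c=1.3069\ldots$$
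For $\gamma=1$ and known $n$, it is attained within any factor $1+\varepsilon$ by a one-pass estimator that stores $m-1$ observations. The rate $n^{-1/2}$ is attainable uniformly if and only if $\gamma$ is at least of order $(\log n)^{2m-2}$. For $\gamma$ of larger order, an incomplete design reproduces the complete repeated median, which uses $n^m$ kernel values, up to $o(n^{-1/2})$ in its value and its quantile levels.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$ on a measurable space $\mathcal X$. Let $h:\mathcal X^m\to\mathbb R$, $m\ge2$, be measurable and not necessarily symmetric. The parameter of interest is the repeated median
$$\theta=\operatorname*{med}_{x_1}\ \operatorname*{med}_{x_2}\cdots\operatorname*{med}_{x_m}\ h(x_1,\dots,x_m),\tag{1.1}$$
where each argument has law $F$. The $q$-quantile of a distribution function is the first point at which it reaches $q$. Replacing $F$ by the empirical distribution, and every median by a $q$-quantile, gives a statistic $\tilde\theta_n(q)$. We call $\tilde\theta_n(1/2)$ the complete estimator.

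Siegel (1982) introduced repeated medians for regression with $m$ parameters. With $m=2$ and $h=|x_1-x_2|$ one obtains, up to a constant factor, the scale estimator $S_n$ of Rousseeuw and Croux (1993).

A single median over all arguments jointly gives a $U$-quantile instead. Hössjer (1997) estimated $U$-quantiles by a recursion that uses $\gamma$ new kernel values per observation. Its asymptotic variance is $\sigma^2+\text{const}/\gamma$, where $\sigma^2$ belongs to the complete estimator. As with the incomplete $U$-statistics of Blom (1976), bounded work per observation gives almost full efficiency for every $m$. We determine what becomes of this formula for (1.1).

An *adaptive design of size $\gamma n$* selects at most $\gamma n$ index vectors $I\in\{1,\dots,n\}^m$, one at a time, and observes $h(X_I)$. Each selection, and the final estimate, may depend on the kernel values already seen and on independent randomization. The recursive designs of Hössjer (1997) are special cases.

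We show that the term $\text{const}/\gamma$ becomes $\kappa_m(\log n)^{2m-2}/\gamma$ in the worst case, and we find $\kappa_m$. Each additional median has to be resolved at all scales between $1$ and $n^{-1/2}$, which costs one logarithm in the standard deviation. An inner median needs no finer scale than the one in use outside it, which gives the factor $1/(m-1)!$.

The closest earlier work concerns nested simulation, which corresponds to $m=2$ with an unlimited supply of observations. For accuracy $\varepsilon$, Gordy and Juneja (2010) need order $\varepsilon^{-3}$ evaluations, and Broadie, Du and Moallemi (2011) about $\varepsilon^{-5/2}$. Giles and Haji-Ali (2019) reach $O(\varepsilon^{-2}\log^2\varepsilon)$ by adaptive multilevel sampling. Crépey et al. (2024) give a recursive quantile estimator of cost $O(\varepsilon^{-2}|\log\varepsilon|^{5/2})$. Syed and Wang (2023) allow any depth of nesting, but their links are smooth or Lipschitz, which excludes medians.

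Lower bounds for related adaptive problems, under other assumptions, are due to Lee and Valiant (2021), Wang et al. (2022) and Nguyen (2026). The first of these splits information into contributions from single coins, and the last combines perturbations at several scales. We use both ideas. We also use the telescoping and screening of Giles and Haji-Ali, and randomized bias corrections as in Rhee and Glynn (2015). We know of no published result that gives the power of the logarithm for general $m$, the constant, or the comparison with the complete estimator.

The lower bound is a worst case over kernels, and it concerns estimators based on kernel values. It does not exclude faster methods that exploit the geometry of a particular kernel.

Section 2 states the minimax results and Section 3 constructs the estimator. The upper bounds are proved in Section 4 and the lower bound in Section 5.

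## 2 Asymptotic results for incomplete repeated medians

For $t\in\mathbb R$ put $\mu_m(x_1,\dots,x_m;t)=1\{h(x_1,\dots,x_m)\le t\}$ and, with $X\sim F$,
$$\mu_{k-1}(x_1,\dots,x_{k-1};t)=P\{\mu_k(x_1,\dots,x_{k-1},X;t)\ge1/2\},\qquad k=m,\dots,1.$$
Then $H(t)=\mu_0(t)$ is a distribution function with median $\theta$. After an affine change of $h$, we take the search interval to be $[-1,1]$. Let $\mathcal P(\rho,A)$ be the class of pairs $(h,F)$, on arbitrary sample spaces, that satisfy the following conditions.

**(A)** For $|t|\le1$, $1\le k\le m-1$ and all $x_1,\dots,x_{k-1}$, the law of $\mu_k(x_1,\dots,x_{k-1},X;t)$ has a density at most $\rho$ on $[1/2-1/A,\,1/2+1/A]$.

**(B)** We have $|\theta|\le1/2$, $H(\theta)=1/2$ and $H'(\theta)\le A$. For $|t|\le1$,
$$|H(t)-\tfrac12|\ge\frac{|t-\theta|}{A},\qquad |H(t)-\tfrac12-H'(\theta)(t-\theta)|\le\frac{A|t-\theta|}{\log(2+1/|t-\theta|)}.$$

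These conditions hold for $S_n$ at the normal distribution. They do not cover the slope kernel in the exact linear model studied by Hössjer, Rousseeuw and Croux (1994), where the density in (A) has a logarithmic singularity. Lemma 3(b) below shows that the complete estimator is $\sqrt n$-consistent, uniformly on $\mathcal P(\rho,A)$.

Write $L=\log n$ and $G(z)=\int_0^ze^{u^2/2}du$. Let $c=1.3069\ldots$ be the positive root of
$$cG(c)=e^{c^2/2}.$$
This constant is familiar from square-root boundaries for Brownian motion (Shepp, 1967; Davis, 1976). For $\gamma=\gamma_n\ge1$ put
$$\kappa_m=\left(\frac{(c\rho/2)^{m-1}}{2\,(m-1)!}\right)^2,\qquad s_n^2=\frac{\kappa_mL^{2m-2}}{\gamma n}.\tag{2.1}$$

**Theorem 1** *For all $m\ge2$ and $\rho,\varepsilon>0$ there are $A,M<\infty$ such that every sequence of estimators based on adaptive designs of size $\gamma n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P(\rho,A)}E\min\left\{M,\ \frac{H'(\theta)^2(\hat\theta_n-\theta)^2}{s_n^2}\right\}\ge1-\varepsilon.$$

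**Theorem 2** *Fix $m\ge2$ and $\rho,A,\varepsilon>0$. In each of the following cases there is an estimator, based on an adaptive design of size $\gamma n$, with the stated property uniformly on $\mathcal P(\rho,A)$.*

*(i) If $\gamma/L^{2m-2}\to0$, then*
$$H'(\theta)(\hat\theta_n-\theta)/s_n\xrightarrow{\mathcal L}N\big(0,(1+\varepsilon)^2\big).\tag{2.2}$$

*(ii) If $\liminf\gamma/L^{2m-2}>0$, then $\hat\theta_n-\theta=O_P(n^{-1/2})$.*

*(iii) If $\gamma/L^{2m-2}\to\infty$, there are constants $b_n=o(n^{-1/2})$ such that, with probability tending to one,*
$$\tilde\theta_n(\tfrac12-b_n)\le\hat\theta_n\le\tilde\theta_n(\tfrac12+b_n)+2b_n.$$

Theorem 1 and part (i) show that $\kappa_m$ is the exact constant, when $A$ is allowed to be large. For large $A$, uniform $\sqrt n$-consistency is possible if and only if $\liminf\gamma/L^{2m-2}>0$. Below this order, the worst-case efficiency relative to the complete estimator is zero. Above it, the two estimators differ by $o_P(n^{-1/2})$ whenever a change of $o(n^{-1/2})$ in $q$ moves $\tilde\theta_n(q)$ by $o_P(n^{-1/2})$.

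## 3 On-line estimator

**Trees.** A *node of height 0* is a coin, and its *value* $\mu$ is the probability of heads. A *node of height $k\ge1$* supplies i.i.d. nodes of height $k-1$, its children. Each child carries a known threshold $q$, and $\mu-q$ is its *excess*. The value of the parent is the probability that a child has non-negative excess. A *draw* is one toss or one request for a child.

For fixed $t$, regard $(x_1,\dots,x_k)$ as a node of height $m-1-k$. A draw appends one more point, and a toss gives heads if $h\le t$. We use two versions.

- In the *population tree*, the appended point is a new observation and all thresholds are $1/2$. The root has value $H(t)$.
- In the *sample tree*, the point is drawn with replacement from $X_1,\dots,X_n$. Thresholds are independent and uniform on $[1/2-b,1/2+b]$, where $b=n^{-1/2}L^{-1/10}$. The value $H_n(t)$ of the root is non-decreasing in $t$.

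**Calls.** A *call of accuracy $\delta$* at a node returns an estimate $\hat\mu$ of its value. Different calls use fresh draws. If $\delta>1/2$, the call returns $1/2$. Otherwise it computes a preliminary estimate $\check\mu$ and a variance estimate $\hat v$, and returns
$$\hat\mu=\check\mu+(\delta^2-\hat v)_+^{1/2}\mathcal N,\tag{3.1}$$
with $\mathcal N$ independent and standard normal. The added noise makes the variance known to the level above. At height 0, $\check\mu$ is the mean of $N=\lfloor1/(4\delta^2)\rfloor$ tosses and $\hat v=\check\mu(1-\check\mu)/N$.

At height $k\ge1$ we use integers $R\ge3$ and $B\ge1$ that depend on $k$ but not on $n$. Put $K=\sqrt{\log R}$ and $\delta_j=R^{-j}$. On $[-c,c]$ define
$$U(z)=\frac12+\frac{G(z)}{2G(c)},\qquad V(z)=e^{z^2/2}-zG(z),$$
and extend both functions continuously by constants. Since $V'=-G$ on $(-c,c)$, both take values in $[0,1]$.

Given a child and a scale $j\ge0$, consider $BR^2$ calls $\hat\mu_l$ of accuracy $\sqrt B\delta_j$ at that child. They are made only when needed. Put
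$$S(i/B)=\sum_{l\le i}\frac{\hat\mu_l-q}{B\delta_j},\qquad P_j=U\big(S(R^2)/R\big),\qquad P_{-1}=0.$$
A cheaper substitute $\xi_j$ for $P_j$ is obtained sequentially. Compute $S(1)$. With probability $V(S(1))$, continue until the first grid time $\tau\ge1$ with $|S(\tau)|\ge c\sqrt\tau$, but not beyond $R^2$. Set
$$\xi_j=U(S(1))+\zeta,\qquad \zeta=\frac{c\sqrt\tau\,\operatorname{sgn}S(\tau)}{2G(c)}\,1\{\text{continued},\ \tau\le R^2\}.$$
Let $\bar\xi_j$ be the average of $\xi_j$ over all orderings of the $BR^2$ results and over the decision to continue.

A variable $Z_j$ is generated in three steps.

1. Draw a child. For $i=\lceil\log_3(1/\delta_j)\rceil,\dots,1$ in decreasing order, make a call of accuracy $2^i\delta_j$. Stop as soon as $|\hat\mu-q|>3^iK\delta_j$. Let $\iota$ be that value of $i$, or $0$ if there is none.
2. With probability $1-4^{-\iota}$, put $Z_j=0$.
3. Otherwise let $\chi$ be Bernoulli with mean $R^{-2}$, compute $P_{j-1}$ from separate calls, and put
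$$Z_j=4^\iota\,\Xi,\qquad\Xi=\xi_j-P_{j-1}+R^2\chi\,(P_j-\bar\xi_j).$$

Exchangeability gives $E\bar\xi_j=E\xi_j$ for each child. Therefore, without approximation,
$$EZ_j=EP_j-EP_{j-1}.\tag{3.2}$$
Let $J$ be the least integer with $\delta_J\le\delta L^{-3/4}$. For each $j<J$, generate $M_j$ independent copies of $Z_j$, with the deterministic $M_j$ given in (4.7). Then $\check\mu$ is the sum of the $J$ sample means, and $\hat v$ is the sum of their usual unbiased variance estimates.

**The estimator.** All calls below are made at the root, with $t$ rounded to a multiple of $1/n$. Put $\bar s=\max(s_n,n^{-1/2})$ and $d_i=(4/3)^id_0$, where $d_0\asymp\bar s$ is chosen so that some $d_i$ equals 2.

Start from $[-1,1]$. When the current interval has length $d_i$, $i\ge1$, make a call of accuracy $C_1(5/4)^i\bar s$ at its midpoint, where $C_1$ is a large constant. Keep the left three quarters if the result is at least $1/2$, and the right three quarters otherwise. Let $t_0$ be the final midpoint.

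Next, form a difference quotient $\hat\beta$ from calls of accuracy $n^{-1/3}$ at $t_0$ and $t_0+n^{-1/4}$. Finally, make one call $\hat H$ of accuracy $(1+\varepsilon)s_n$ at $t_0$, and put
$$\hat\theta_n=t_0-(\hat H-\tfrac12)/\hat\beta.\tag{3.3}$$
If more than $\gamma n$ draws would be needed, stop and return 0.

**Theorem 3** *Fix $m\ge2$ and $\rho,A,\varepsilon>0$. Let $\gamma=1$ and let $n$ be known. With suitable tuning constants, (3.3) computed on the population tree satisfies (2.2) uniformly on $\mathcal P(\rho,A)$. It reads the observations once and evaluates $h$ at most once per observation. It stores at most $m-1$ past observations and a bounded number of real numbers.*

## 4 Proofs of Theorems 2 and 3

We write $C$ and $C_r$ for constants that need not be the same at each occurrence. Call a tree *regular* if, at every node of positive height and for every interval $I\subset[-1/(2A),1/(2A)]$,
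$$P(\text{excess of a child}\in I)\le\min\big(\rho|I|+L^{2/3}n^{-1/2},\ L^{2/3}|I|\big).\tag{4.1}$$
By (A), population trees are regular for large $n$.

We first study the sequential rule when the calls are exactly normal. Let $E_y$ refer to the case in which $S$ is a Brownian motion with drift $y$, observed on the grid. Let $T$ be the time the rule spends after time 1. We omit the index $j$.

**Lemma 1** *As $B\to\infty$ with $R$ fixed,*
$$\int E_yT\,dy\to2G(c)\log R,\qquad\int E_y\zeta^2dy\to\frac{c^2\log R}{2G(c)},\qquad\int(1+y^2)E_y(P-\bar\xi)^2dy\to0.$$
*Moreover, $\limsup_B\int_{|y|>1}y^2E_y\zeta^2dy$ is bounded by an absolute constant.*

**Proof.** Suppose first that $S$ is monitored continuously, and let $\varphi_s$ be the $N(0,s)$ density. Since $V''-zV'+V=0$ on $(-c,c)$, the function
$$f(s,x)=s^{-1/2}V(x/\sqrt s)\,\varphi_s(x-ys)$$
solves $f_s=\frac12f_{xx}-yf_x$ for $|x|<c\sqrt s$. It vanishes on the boundary and equals $V(x)\varphi_1(x-y)$ at $s=1$. Hence it is the density of $S(s)$ on the event that the rule is still running. The densities of exit through the two boundaries are
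$$\tfrac12|f_x(s,\pm c\sqrt s)|=\frac{G(c)}{2s}\varphi_s(\pm c\sqrt s-ys).\tag{4.2}$$

We have $\int\varphi_s(x-ys)dy=1/s$. Integration of the differential equation for $V$ gives $\int V=G(c)$. These two facts give the stated values of the first two integrals. Formula (4.2) also gives $E_y\zeta^2\le Ce^{-y^2/4}$ for $|y|\ge1$, with $C$ absolute.

As a distribution, $U''-zU'$ consists of a mass $c/2$ at $-c$ and a mass $-c/2$ at $c$. Integration by parts yields
$$\frac d{ds}E_yU\Big(\frac{S(s)}{\sqrt s}\Big)=-\frac1{2s}\int(U''-zU')\Big(\frac x{\sqrt s}\Big)\varphi_s(x-ys)\,dx=\frac{c}{4\sqrt s}\big\{\varphi_s(c\sqrt s-ys)-\varphi_s(-c\sqrt s-ys)\big\}.$$
By (4.2), the integral of the right side over $[1,R^2]$ is $E_y\zeta$. Thus $E_y\xi=E_yP$ for all $y$. Since $S(R^2)$ is sufficient and complete,
$$E\{\xi\mid S(R^2)\}=P.\tag{4.3}$$

Now discretize one Brownian path. Almost surely it crosses the boundary immediately after first touching it, so $T$ and $\zeta$ converge to their continuous versions.

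For $\bar\xi$ we use Billingsley (1968, Theorem 24.1): if arrays of numbers have sum zero, sum of squares one and largest modulus tending to zero, the partial sums of a random permutation converge to a Brownian bridge. The centered increments of $S$ have sum of squares tending to $R^2$, and largest modulus tending to zero, in probability. Hence $\bar\xi$ converges in probability to the left side of (4.3).

All these variables are bounded uniformly in $B$. Also $T=\zeta=0$ and $\xi=P=1\{y>0\}$ outside an event of probability at most $Ce^{-y^2/4}$. Dominated convergence completes the proof. □

For $0<\alpha<1$ and $\delta\le1$ define
$$\Lambda_k(\delta)=\frac1{2\,k!}\Big\{(1+\alpha)c\rho\big(\alpha L+\log(1/\delta)\big)\Big\}^k.$$
In the range of the next lemma, $\Lambda_k(\delta)\asymp L^k$.

**Lemma 2** *Fix $k$, $\alpha$ and $C_0$. The tuning constants can be chosen so that the following hold for large $n$, uniformly over nodes of height $k$ in regular trees and over $n^{-1/2}L^{-C_0}\le\delta\le1/2$.*

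*(a) The number $N$ of draws in a call satisfies $EN\le\Lambda_k(\delta)^2/\delta^2$ and $\operatorname{Var}N=o(\Lambda_k(\delta)^4/\delta^4)$.*

*(b) $E|\hat\mu-\mu|^r\le C_r\delta^r$ for every $r\ge2$.*

*(c) If $\delta\to0$, then $(\hat\mu-\mu)/\delta\xrightarrow{\mathcal L}N(0,1)$.*

**Proof.** For $k=0$ this follows from (3.1), Hoeffding's inequality and the central limit theorem. Part (b) is trivial for $\delta>1/2$. Assume the lemma for height $k-1$, with $C_0+1$ in place of $C_0$.

*Bounds for one child.* Fix a scale $j$ and a child, and write its excess as $y\delta_j$. Then
$$E4^{r\iota}\le C_r(1+|y|)^{2r},\qquad E4^\iota\le1+\frac CK\ \text{ if }|y|\le K,\qquad E4^{-\iota}\le C\Big(1+\frac{|y|}K\Big)^{-5/4},\tag{4.4}$$
with constants that do not depend on the $R$ and $B$ of height $k$.

Indeed, if $3^iK\ge2|y|$ and $i\ge1$, then (b) gives $P(\iota=i)\le C_pK^{-p}(2/3)^{ip}$ for every $p$. This proves the first two bounds. For the third we may assume $|y|\ge6K$. Let $i$ be the largest integer with $2\cdot3^iK\le|y|$. Then $P(\iota<i)\le C(2/3)^{4i}\le C4^{-i}$. Hence $E4^{-\iota}\le C4^{-i}$, and $\log_34>5/4$.

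The variables $\Xi$ and $T$ are bounded. For $|y|\ge2c$ they vanish unless one of boundedly many calls has an error exceeding $|y|\delta_j/2$. Given the child, $\Xi$ and $\iota$ are independent. Thus, with constants that now depend on $R$ and $B$,
$$E|Z_j|^r=E4^{(r-1)\iota}\,E|\Xi|^r\le C_r(1+|y|)^{-2},\qquad ET+E\big|P_j-1\{y\ge0\}\big|\le C(1+|y|)^{-2}.\tag{4.5}$$

Put $u_j=\Lambda_{k-1}(\delta_j)^2/\delta_j^2$. Charge $u_j/x^2$ for a call of accuracy $x\delta_j$, $x\ge1$, and charge 1 for drawing the child. The decision to make a call precedes the call, so the expected number of draws is at most the expected charge.

Step 1 is charged at most $\frac434^{-\iota}u_j$ for its calls. In step 3, each of $S(1)$, $P_{j-1}$ and the correction has expected charge at most $u_j$. The total expected charge is therefore at most
$$1+u_j\big(5E4^{-\iota}+ET\big).\tag{4.6}$$

*Averaging over the child.* Call $j$ *ordinary* if $Ln^{-1/2}\le\delta_j\le1/L$. All but $O(\log L)$ scales are ordinary. At an ordinary scale, (4.1) shows that the law of $y$, divided by $\delta_j$, gives mass at most $\rho|I|+o(1)$ to an interval $I$ within $|y|\delta_j\le1/(2A)$. Children outside this range contribute $O(\delta_j^{5/4})$ to the averages of (4.5) and of $E4^{-\iota}$.

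After averaging over the randomization, $\Xi^2$ and $T$ are bounded functions of finitely many calls, continuous off finitely many hyperplanes. By (c), their expectations converge to $E_y\Xi^2$ and $E_yT$, locally uniformly in $y$. The tails are controlled by (4.4) and (4.5). Hence, uniformly over ordinary scales,
$$\limsup_n\frac{EZ_j^2}{\delta_j}\le\rho\Big(1+\frac CK\Big)\int E_y\Xi^2dy+C\int_{|y|>K}y^2E_y\Xi^2dy,$$
where $C$ comes from (4.4).

Write $\Xi=\zeta+\{U(S(1))-P_{j-1}\}+R^2\chi(P_j-\bar\xi_j)$. In the limit, $P_{j-1}$ is an independent copy of $U(S(1))$. The second moment of the middle term, integrated against $(1+y^2)dy$, is thus an absolute constant. By Lemma 1, if $B$ is large given $R$, the last display is at most
$$\frac{\rho c^2\log R}{2G(c)}+O(K).$$
Likewise, the average of (4.6), divided by $\delta_ju_j$, has limit superior at most $2\rho G(c)\log R+O(K)$. The implied constants do not depend on $R$.

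Since $K=\sqrt{\log R}$, we can fix $R$, $B$ and constants $v,w$ with $\sqrt{vw}\le(1+\alpha/2)c\rho\log R$ such that
$$EZ_j^2\le v_j:=f_jv\delta_j,\qquad E(\text{charge})\le w_j:=f_jw\delta_ju_j,\qquad E|Z_j|^r\le C_rv_j.$$
Here $f_j=1$ at ordinary scales. At the other scales we may take $f_j=CL^{2/3}$, by the second bound in (4.1) and (4.4)–(4.6).

*Summing over scales.* The scales that are not ordinary contribute $O(L^{k-1/3}\log L)$ to $\sum_j\sqrt{v_jw_j}$. Comparison with an integral gives
$$(1+\alpha)c\rho\log R\sum_{j<J}\Lambda_{k-1}(\delta_j)\le\Lambda_k(\delta_J)\sim\Lambda_k(\delta).$$
Therefore $\sum_j\sqrt{v_jw_j}\le\Lambda':=(1-\alpha/4)\Lambda_k(\delta)$ for large $n$. Take
$$M_j=\Big\lceil\Lambda'\delta^{-2}\sqrt{v_j/w_j}\Big\rceil\asymp L\delta_j/\delta^2.\tag{4.7}$$
Then $1/M_j\le C\delta L^{-1/4}$, and
$$\sum_jv_j/M_j\le\delta^2,\qquad\sum_jM_jw_j\le(1+o(1))\Lambda'^2/\delta^2.$$
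This proves the bound on $EN$.

The charges of all possible calls for one $Z_j$ add up to at most $Cu_j$. The Cauchy–Schwarz inequality, weighted by these charges, and (a) at height $k-1$ bound the second moment of its number of draws by $Cu_jw_j$. Since $u_j\le CL^{2k-1/2}/\delta^2$, the bound on $\operatorname{Var}N$ follows.

By (3.2), (4.5) and (4.1), the bias of $\check\mu$ is at most $CL^{2/3}\delta_J=o(\delta)$. Its variance is at most $\delta^2$. For $r>2$,
$$\sum_jM_j^{1-r}E|Z_j|^r\le C_r(\delta L^{-1/4})^{r-2}\delta^2=o(\delta^r).$$
Rosenthal's inequality gives (b). The case $r=4$ gives $\hat v-\operatorname{Var}\check\mu=o_P(\delta^2)$. Part (c) follows from (3.1) and Lyapunov's theorem, applied along subsequences on which $\operatorname{Var}\check\mu/\delta^2$ converges. □

**Lemma 3** *The following hold uniformly on $\mathcal P(\rho,A)$.*

*(a) With probability tending to one, for all $t\in[-1,1]\cap n^{-1}\mathbb Z$, the sample tree is regular and $|H_n(t)-H(t)|\le C\sqrt{L/n}$.*

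*(b) For every $|t|\le1$, $E(H_n(t)-H(t))^2\le C/n$. This remains true if all thresholds in the sample tree equal $1/2$.*

**Proof.** (a) Fix $t$ and an index string of length $k<m$, and condition on the observations in it. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the $n$ numbers $\mu_{k+1}(X_{i_1},\dots,X_{i_k},X_j;t)$, of which all but at most $k$ are i.i.d. A union bound shows that all these empirical distribution functions are within $C\sqrt{L/n}$ of the true ones, with probability tending to one.

Suppose the sample values of all children of a node are within $e=o(1)$ of their population values. By (A), the same holds for the node itself, with $e$ replaced by $\rho(e+b)+C\sqrt{L/n}$. By induction, every error is $O(\sqrt{L/n})$.

Consequently, the fraction of children with sample value in an interval $I$ near $1/2$ is at most $\rho|I|+C\sqrt{L/n}$. Subtracting the independent threshold preserves this bound. It also gives the excess a density of at most $\rho+Cb^{-1}\sqrt{L/n}=O(L^{3/5})$. This proves (4.1).

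(b) Let $\Delta(x)$ be the sample value minus the population value at a fixed node $x$. We show by induction on the height that $E|\Delta(x)|^r\le C_{r,p}n^{-r/2}$ for all positive integers $r$, even if $p$ of the observations are fixed arbitrarily. At height 0 this is a bound for a sample mean.

At a positive height, let $y_j$ be the population excess of $(x,X_j)$, and put $D_j=1\{|y_j|\le b+|\Delta(x,X_j)|\}$. Then
$$|\Delta(x)|\le\Big|n^{-1}\sum_j1\{y_j\ge0\}-\mu(x)\Big|+n^{-1}\sum_jD_j.$$
The first term has the required moments. Expand the $r$th power of the second, and condition in each product on the at most $r$ observations that index it. The induction hypothesis with $p+r$ fixed observations, together with Hölder's inequality, gives
$$E\Big(n^{-1}\sum_jD_j\Big)^r\le C\,E\Big(n^{-1}\sum_j(1+\sqrt n|y_j|)^{-2}\Big)^r.$$
The last sum has independent terms in $[0,1]$, and its mean is $O(\sqrt n)$ by (A). The right side is therefore $O(n^{-r/2})$. □

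**Proof of Theorems 2 and 3.** For Theorem 2 we use the sample tree, and apply Lemma 2 conditionally on the data, on the event in Lemma 3(a). For Theorem 3 we use the population tree, and read $H$ for $H_n$ below.

Suppose the search first loses $\theta$ at stage $i$. The midpoint is then at distance at least $d_i/5$ from $\theta$. By (B) and the monotonicity of $H_n$, either the error of the call or one of the two numbers $|(H_n-H)(\theta\pm d_i/5)|$ is at least $d_i/(10A)$. By Lemmas 2(b) and 3(b), this has probability at most $CC_1^2(15/16)^{2i}$. These bounds are summable and the intervals are nested, so
$$t_0-\theta=O_P(\bar s).\tag{4.8}$$
By Lemma 2(a), the search uses at most $C\gamma n/C_1^2$ draws with probability tending to one. Taking $\hat\theta_n=t_0$ proves Theorem 2(ii).

Now let $\gamma=o(L^{2m-2})$, so that $\sqrt ns_n\to\infty$. The calls for $\hat\beta$ use $o_P(n)$ draws. The last call uses at most
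$$\Big[\{(1+\alpha)(1+2\alpha)\}^{2m-2}(1+\varepsilon)^{-2}+o_P(1)\Big]\gamma n$$
draws. For small $\alpha$ and large $C_1$, the budget is thus respected with probability tending to one.

Condition (B), (4.8) and Lemma 3(a) give $\hat\beta/H'(\theta)\to1$ in probability. For any fixed $W$, apply Lemma 3(b) on a fine finite grid in $[\theta-Ws_n,\theta+Ws_n]$. Monotonicity and (B) show that $H_n-H=o_P(s_n)$ uniformly on this interval. Hence
$$H'(\theta)(\hat\theta_n-\theta)=-\{\hat H-H_n(t_0)\}+o_P(s_n),$$
and Lemma 2(c) gives (2.2).

On the population tree, each draw consumes one new observation and involves at most one kernel value. The calls are carried out depth first. They store the current string of at most $m-1$ observations and, at each height, $O(BR^2)$ results, counters and running sums. This proves Theorem 2(i) and Theorem 3.

For (iii), let $\eta\to0$ so slowly that $\eta\ge L^{-1/10}$ and $\eta^{-8}L^{2m-2}=o(\gamma)$. Put $b_n=\eta/\sqrt n$. Make calls of accuracy $\eta^3/\sqrt n$ at the points $t_0+ib_n$, $|i|\le\eta^{-2}$. Let $\hat\theta_n$ be the first point at which the result is at least $1/2$. These calls use $o_P(\gamma n)$ draws.

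With probability tending to one, all their errors are below $b_n$, by Chebyshev's inequality. By (4.8), (B) and Lemma 3(b), we may also assume that $\hat\theta_n$ exists and has a predecessor $t'\ge\hat\theta_n-2b_n$. Then
$$H_n(\hat\theta_n)\ge\tfrac12-b_n,\qquad H_n(t')<\tfrac12+b_n.$$
Since $b\le b_n$, replacing all thresholds by $1/2-b_n$ can only increase $H_n$. Replacing them by $1/2+b_n$ can only decrease it. Thus $\tilde\theta_n(1/2-b_n)\le\hat\theta_n$ and $t'<\tilde\theta_n(1/2+b_n)$. □

## 5 Proof of Theorem 1

The following deterministic inequality bounds the information that passes through one median.

**Lemma 4** *For every $\varepsilon>0$ the following holds for all sufficiently small $\eta>0$. Let $0<\delta'<\delta$, and let $\mathcal L(y)=\prod_i(1+yY_i)$ be a finite product with $\delta|Y_i|\le\eta$. Put*
$$Q=\sum_iY_i^2,\qquad\bar a=\int_{\delta'/\eta\le|y|\le\eta\delta}\frac{\mathcal L(y)}y\,dy\ \Big/\int_{\delta'<|y|\le\delta}\mathcal L(y)\,dy.$$
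*Then $c^2\bar a^2\le(1+\varepsilon)Q+\varepsilon\{\mathcal L'(y)/\mathcal L(y)\}^2$ for all $|y|\le\delta$.*

**Proof.** Suppose the inequality fails along a sequence with $\eta\to0$. Then $\bar a\ne0$, so $Q>0$ and $\delta'\le\eta^2\delta$. By scaling and reflection we may assume $Q=1$ and $z=\sum_iY_i\ge0$. Since $1/c<|\bar a|\le\eta/\delta'$, we have $\delta'\to0$. On $[-\delta,\delta]$,
$$\log\mathcal L(y)=zy-(1+O(\eta))y^2/2,\qquad\mathcal L'(y)/\mathcal L(y)=z-(1+O(\eta))y.$$
Let $\Pi$ be the probability measure with density proportional to $\mathcal L$ on $\delta'<|y|\le\delta$. Pairing $y$ with $-y$ gives
$$|\bar a|\le\int_{|y|\le\eta\delta}\min\big(1/|y|,\ 2z+C\eta|y|\big)\,\Pi(dy).$$
After passing to a subsequence, one of three cases occurs.

If $\delta$ is bounded, then $\mathcal L(y)$ is within constant factors of $e^{zy}$. Comparison with $[\delta/2,\delta]$ gives $\Pi(|y|\le\eta\delta)=O(\eta)$. Hence $\bar a=O(\eta)(1+|\mathcal L'(y)/\mathcal L(y)|)$ for every $|y|\le\delta$.

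If $\delta\to\infty$ and $z\to\infty$, fix $u>0$. Comparison with $[u+1,u+2]$ gives $\Pi(|y|\le u)=O(e^{-z})$. Thus $\limsup|\bar a|\le1/u$, and so $\bar a\to0$.

If $\delta\to\infty$ and $z\to z_0<\infty$, dominated convergence gives
$$\limsup|\bar a|\le\frac{e^{-z_0^2/2}}{\sqrt{2\pi}}\int_0^\infty\frac{2\sinh(z_0y)}ye^{-y^2/2}dy=e^{-z_0^2/2}G(z_0).$$
The integral is evaluated by differentiating it in $z_0$. The function $e^{-z^2/2}G(z)$ has derivative $1-ze^{-z^2/2}G(z)$. Its maximum is therefore $1/c$, attained at $z=c$.

Each case contradicts the assumed failure. □

**Proof of Theorem 1.** It suffices to obtain the lower bound $1-C\varepsilon$, with $C$ depending only on $m$, for $\varepsilon<\min(1/4,1/(2\rho))$.

*A least favorable tree.* All thresholds are $1/2$. Put $\rho_0=(1-\varepsilon)\rho$. Let $\pi_0$ be the law with density $\rho_0$ on $[-\varepsilon,\varepsilon]$ and with the remaining mass divided equally between $\pm1/2$. Fix an integer $p\ge m$, and put
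$$e_j=n^{-j/(2p+1)},\qquad a_j(y)=y^{-1}1\{Le_{j+1}\le|y|\le e_j/L\},\qquad\ell=\frac L{2p+1}-2\log L.$$
Then $\int_{y>0}a_j\,d\pi_0=\rho_0\ell$ for $j\ge1$ and large $n$. Define
$$\Lambda_{k,j}=\frac12(c\rho_0\ell)^k\binom{j-1}k,\qquad\text{so that}\qquad\Lambda_{k,j}=c\rho_0\ell\sum_{1\le i<j}\Lambda_{k-1,i}\quad(k\ge1).\tag{5.1}$$

A node other than the root has *type* $j\in\{1,\dots,p-1\}$ if its excess satisfies $e_{j+1}<|y|\le e_j$. The root has height $m-1$, type $p$ and excess $\lambda$. Here $|\lambda|\le Ws_n$ with $W$ fixed, so $\lambda=o(e_p)$. A node $v$ of height $k$ is *active* if it has a type $j$ and $\Lambda_v:=\Lambda_{k,j}>0$.

A node of height 0 with excess $y$ is a coin with probability $1/2+y$ of heads. At a positive height, the children of an inactive node have excess $\pm1/2$ with probabilities $1/2\pm y$. The children of an active node have excess law
$$\Big\{1+y\sum_{1\le i<j}\frac{c\Lambda_{k-1,i}}{\Lambda_{k,j}}a_i(y')\Big\}\pi_0(dy').\tag{5.2}$$
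The factor in braces is within $1/L$ of one for large $n$. By (5.1), this law gives mass $1/2+y$ to $[0,\infty)$. Every node therefore has the value prescribed by its excess.

*Realization by a kernel.* An observation has independent coordinates $(y,u,v,\nu,\mathsf T)$. The coordinate $y$ has the law (5.2) of a child of the root. The variables $u,v$ are uniform on $[0,1]$, and $\nu$ is uniform on $\{1,\dots,n^3\}$. The table $\mathsf T$ consists of independent uniforms indexed by strings of length $1,\dots,m-1$ over $\{1,\dots,n^3\}$.

The node $(x_1)$ has excess $y_1$. For $k\ge2$, apply an inverse distribution function to
$$\mathsf T_1(\nu_2,\dots,\nu_k)+u_k\pmod1\tag{5.3}$$
to generate the excess of $(x_1,\dots,x_k)$ from that of its parent, or the toss if $k=m$. Put $h=-v_2/\varepsilon$ for heads and $h=v_2/\varepsilon$ for tails. The kernel does not depend on $\lambda$.

For fixed $x_1,\dots,x_{k-1}$ and random $x_k$, (5.3) is exactly uniform. If $v_2<\varepsilon|t|$, all indicators $1\{h\le t\}$ below $(x_1,x_2)$ equal $1\{t>0\}$. If $v_2>\varepsilon|t|$, they equal the tosses. Hence
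$$\mu_1(x_1;t)=\varepsilon t_++(1-\varepsilon|t|)(\tfrac12+y_1),\qquad H(t)=P\Big\{y_1\ge-\frac{\varepsilon t}{2(1-\varepsilon|t|)}\Big\}.$$
The densities in (A) are at most $\rho_0(1+1/L)/(1-\varepsilon|t|)$ on $[1/4,3/4]$. To leave room for the factor $1+1/L$, replace $\rho_0$ throughout by $(1-2\varepsilon)\rho$. Then (A) holds for large $n$.

On $[-\varepsilon,\varepsilon]$, the density of $y_1$ differs from $\rho_0$ by at most a negative power of $n$. It equals $\rho_0$ on $[-e_p,e_p]$. Therefore (B) holds with some $A$ that is independent of $n$. Since $H(0)=1/2+\lambda$, we also have
$$H'(\theta)=\tfrac12\rho_0\varepsilon+O(s_n),\qquad\lambda=-\tfrac12\rho_0\varepsilon\theta+O(s_n^2).\tag{5.4}$$

With probability at least $1-1/n$, the labels $\nu$ in the sample are distinct. We condition on this event. The variables (5.3) for different index strings are then independent uniforms, independent also of the coordinates $y$ and $v$. The design thus observes at most $\gamma n$ distinct tosses in the random tree just described.

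*The information.* Reveal all the coordinates $v$, the types of the active nodes and the excesses of the inactive nodes. The perturbation in (5.2) is odd and vanishes on inactive children. What is revealed below an active node is therefore independent of its excess, given its type. In particular, the revealed variables are ancillary for $\lambda$. We condition on them.

For an active node $v$, let $\mathcal L_v(y)$ be the likelihood of the observed tosses below it, as a function of its excess, normalized by $\mathcal L_v(0)=1$. Adaptive selection contributes no factor that depends on $y$. At height 0, $\mathcal L_v$ is a product of factors $1\pm2y$. At a positive height, integration over (5.2) gives
$$\mathcal L_v(y)=\prod_w(1+yY_w),\qquad Y_w=\frac{c\Lambda_w}{\Lambda_v}\bar a_w.\tag{5.5}$$
The product is over the active children of smaller type than $v$. For $w$ of type $i$, $\bar a_w$ is the quantity in Lemma 4, with $\mathcal L=\mathcal L_w$, $\delta=e_i$, $\delta'=e_{i+1}$ and $\eta=1/L$. The bound following (5.2) shows that $e_j|Y_w|\le1/L$ when $v$ has type $j$. Lemma 4 thus applies at every active node other than the root.

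Let $Q_v$ be the sum of the squared coefficients $Y$ at $v$. Let $S_v=\mathcal L_v'/\mathcal L_v$, evaluated at the true excess $y_v$. Given $y_v$, the randomization and everything outside the subtree of $v$, the experiment has finitely many outcomes. The usual information identity gives
$$ES_v^2=E\sum\frac{Y^2}{(1+y_vY)^2}\le(1+o(1))EQ_v.\tag{5.6}$$
Lemma 4 and (5.6) imply $c^2E\bar a_w^2\le(1+o(1))EQ_w$, uniformly in the node and the design. By (5.5),
$$\Lambda_v^2EQ_v\le(1+o(1))\sum_w\Lambda_w^2EQ_w.$$
At height 0, $\Lambda_v^2Q_v$ is the number of tosses observed at $v$. Iterating from the root, we bound the Fisher information about $\lambda$ by
$$I(\lambda)\le(1+o(1))\frac{\gamma n}{\Lambda_{m-1,p}^2}\le\frac{1+C\varepsilon}{s_n^2}.$$
The last inequality holds for large fixed $p$ and large $n$, because
$$\binom{p-1}{m-1}(2p+1)^{-(m-1)}\to\frac{2^{-(m-1)}}{(m-1)!}\qquad(p\to\infty).$$

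*Conclusion.* Give $\lambda$ the prior density proportional to $\cos^2(\pi\lambda/(2Ws_n))$ on $[-Ws_n,Ws_n]$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk of every estimator of $\lambda$ from below by
$$\Big\{\sup_\lambda I(\lambda)+\frac{\pi^2}{W^2s_n^2}\Big\}^{-1}\ge\frac{s_n^2}{1+C\varepsilon+\pi^2/W^2}.$$
Apply this to the projection of $-\rho_0\varepsilon\hat\theta_n/2$ onto $[-Ws_n,Ws_n]$. The projection does not increase the error, and the resulting squared error is at most $4W^2s_n^2$. By (5.4), the theorem follows with $W^2=1/\varepsilon$ and $M=5W^2$. □
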